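\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\XF}{\mathfrak{X}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\NB}{\mathbb{N}}
\newcommand{\ZB}{\mathbb{Z}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emp}{\hat{\mu}_n}
\newcommand{\AC}{\mathrm{AC}_n}
\newcommand{\Rd}{R^{\mathrm{dis}}_n}
\newcommand{\Ra}{R^{\mathrm{av}}_n}
\newcommand{\lip}[1]{\|f\|_{\mathrm{Lip},#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title[Converse theorem for average-case statistical bounds]{Converse theorem for average-case statistical bounds,\\ with optimal constant $3$ for i.i.d.\ samples}
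\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fill and MacDonald showed that if a probability measure disintegrates along the balls of radius $r$ centred at $n$ sample points, then the sample average of any Lipschitz function differs from its mean by at most $r$ times the average of its Lipschitz constants on those balls. They conjectured that, asymptotically and for i.i.d.\ samples, disintegrability is also necessary for this average-case bound. We prove the conjecture in a non-asymptotic form and find the best constant in the radius. On every metric Polish probability space and for every $n$, if the bound holds at radius $r$ for an i.i.d.\ sample with probability at least $1-\epsilon$, then the measure disintegrates at radius $3r$ with probability at least $1-C_0\epsilon$, where $C_0$ is an absolute constant. The factor $3$ cannot be reduced: for the density proportional to $x^5\cos^2(\ln x)$ on the unit interval, the ratio of the two least radii tends to $3$ in probability. Randomness is essential. Over all spaces and all $n$-point samples, the largest ratio is $\Omega^{-1}\ln n+O(1)$, where $\Omega e^{\Omega}=1$. Over all spaces and sample sizes, the largest probability that an i.i.d.\ sample has ratio exceeding $K$ is $\exp(-\Theta(Ke^{\Omega K}))$ as $K\to\infty$.
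\end{abstract}

\maketitle

\section{Introduction}

Kantorovich--Rubinstein duality is the basic link between optimal transport and the estimation of expectations. Let $\mu$ be a probability measure on a compact metric space $\XF$, let $\emp=n^{-1}\sum_{i=1}^n\delta_{X_i}$ be the empirical measure of a sample, and write $\mu(f)$ for $\int f\,d\mu$. The duality has two halves. The easy half says that $|\mu(f)-\emp(f)|\leq W_1(\mu,\emp)\|f\|_{\mathrm{Lip}}$ for all Lipschitz $f$. The other half says that no smaller constant will do, so that nothing is lost by deriving such bounds from transport plans.

Fill and MacDonald \cite{FM} gave an analogue of the easy half in which the global Lipschitz constant is replaced by an average of local ones. Say that $\mu$ \emph{disintegrates at radius $r$} if $\mu=n^{-1}\sum_{i=1}^n\mu_i$, where each $\mu_i$ is a probability measure carried by the closed ball $B(X_i,r)$. Integrating $f-f(X_i)$ against $\mu_i$ and averaging over $i$ then yields, with $a=r$,
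\begin{equation}\label{eq:AC}
\big|\mu(f)-\emp(f)\big|\leq a\cdot\frac1n\sum_{i=1}^n\lip{B(X_i,r)}\quad\text{for all bounded Lipschitz $f$}.
\end{equation}
Here $\lip{B}$ is the Lipschitz constant of the restriction of $f$ to $B$. We refer to the assertion \eqref{eq:AC} as $\AC(a,r)$. Let $\Rd$ be the infimum of the radii at which $\mu$ disintegrates; this is the $\infty$-Wasserstein distance $W_\infty(\mu,\emp)$. Let $\Ra$ be the infimum of the radii $r$ for which $\AC(r,r)$ holds. The bound of Fill and MacDonald then reads
\begin{equation}\label{eq:easy}
\Ra\leq\Rd.
\end{equation}

This paper asks how far \eqref{eq:easy} can be improved. Fill and MacDonald conjectured that, for i.i.d.\ samples, if the average-case bound holds with high probability at radii tending to zero, then $\mu$ disintegrates with high probability at some radii tending to zero \cite[Conjecture~6.2]{FM}. Their evidence was a disconnected space on which both properties fail. The conjecture does not concern rates, and it leaves open whether some other method could give a much better average-case bound than disintegration does. We show that, at comparable failure probabilities, the greatest possible gain in the radius is a factor of exactly $3$.

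In Section~\ref{sec:converse} we prove the lower bound. It applies to any \emph{metric Polish probability space} $(\XF,d,\mu)$, that is, any Polish space with a compatible metric and a Borel probability measure. The following restates Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:intro1}
There is an absolute constant $C_0$ such that, for an i.i.d.\ sample of any size $n$ from any metric Polish probability space, and for all $a,r>0$,
\[
\PB(\Rd>a+2r)\leq C_0\,\PB\big(\AC(a,r)\text{ fails}\big).
\]
For $s>1$, the same holds with $sa+2r$ in place of $a+2r$ and $s/(s-1)$ in place of $C_0$.
\end{theorem}

A failure of disintegration is witnessed by a set $A$ whose empirical mass exceeds the $\mu$-mass of a neighbourhood of $A$. A function of the distance to $A$ then violates \eqref{eq:AC}, unless the sample is overcrowded just outside $A$. On a general space we have no uniform estimate with which to exclude overcrowding. Instead we choose the witness by a rule that is unaffected by deleting sample points outside it, and we show that conditioning on such a choice leaves a fixed positive probability that there is no overcrowding.

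In Section~\ref{sec:applications} we deduce the conjecture, with rates, and then apply the same ideas to compare the two radii for a single sample. The second comparison involves the number
\[
\Omega=0.5671\ldots,\qquad\text{defined by }\Omega e^{\Omega}=1.
\]
The terminology in part (i) below is that of \cite{FM} and is recalled in Section~\ref{sec:necessity}.

\begin{theorem}\label{thm:intro2}
Let $(\XF,d,\mu)$ be a metric Polish probability space.
\begin{enumerate}
\item[{\rm (i)}] If the space is asymptotically average-case approximable with rate $(\epsilon,r)$, then it is asymptotically disintegrable with rate $(C_0\epsilon,3r)$, and also with rate $(2\epsilon,4r)$. (See Corollary~\ref{cor:conjecture}.)
\item[{\rm (ii)}] Every sample of size $n$, random or not, satisfies $\Rd\leq(\Omega^{-1}\ln n+6)\Ra$. (See Proposition~\ref{prop:worst}.)
\item[{\rm (iii)}] For an i.i.d.\ sample of any size and any $K\geq7$, one has $\PB(\Rd>K\Ra)\leq1/m!$, where $m=\lfloor e^{\Omega(K-7)}\rfloor-1$. (See Proposition~\ref{prop:tail}.)
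\end{enumerate}
\end{theorem}

In Section~\ref{sec:examples} we show that these bounds are sharp, already on intervals with the Euclidean metric. The next statement collects Theorems~\ref{thm:three} and~\ref{thm:crowded} and Corollary~\ref{cor:tail}.

\begin{theorem}\label{thm:intro3}
\leavevmode
\begin{enumerate}
\item[{\rm (i)}] For i.i.d.\ samples from the density proportional to $x^5\cos^2(\ln x)$ on $[0,1]$, there are constants $r_n\to0$ such that $\Ra/r_n\to1$ and $\Rd/r_n\to3$ in probability.
\item[{\rm (ii)}] More generally, fix any value of $r/a$ in $(0,\infty)$ and any $\theta<1$. Then Theorem~\ref{thm:intro1} becomes false, whatever the constant $C_0$, if $a+2r$ is replaced by $\theta(a+2r)$.
\item[{\rm (iii)}] For each $n\geq2$, there are a fully supported probability measure on an interval and a sample of size $n$ with $\Rd=\Omega^{-1}\ln n-1$ and $\Ra\leq1$.
\item[{\rm (iv)}] For i.i.d.\ samples, the supremum of $\PB(\Rd>K\Ra)$ over all spaces and all $n$ is $\exp(-\Theta(Ke^{\Omega K}))$ as $K\to\infty$.
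\end{enumerate}
\end{theorem}

Part (iii) shows that, unlike Kantorovich--Rubinstein duality, Theorem~\ref{thm:intro1} has no deterministic counterpart with a constant independent of $n$. Section~\ref{sec:comparison} compares our results with earlier work, and Section~\ref{sec:conclusion} records two open problems.

\section{The converse theorem for average-case bounds}\label{sec:converse}

Throughout this section and the next, $(\XF,d,\mu)$ is a metric Polish probability space. Whenever probabilities are taken, $X=(X_1,X_2,\dots)$ is an infinite i.i.d.\ sequence with law $\mu$, of which the first $n$ terms form the sample. We put $[n]:=\{1,\dots,n\}$ and $\inf\varnothing:=\infty$. For a nonempty closed set $A$ and $t\geq0$, we put $A^t:=\{x\in\XF:d(x,A)\leq t\}$.

If $\AC(a,r)$ holds, then it continues to hold when $a$ or $r$ is increased. We shall not need to know that it defines a measurable event. Each lower bound on the probability of a statement is proved by exhibiting an event on which it is true, and each upper bound by exhibiting an event off which it is false.

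By \cite[Theorem~2.4 and (3.2)]{FM}, which rests on Strassen's theorem \cite{Strassen}, $\mu$ disintegrates at radius $\rho>0$ if and only if
\begin{equation}\label{eq:Hall}
\mu\bigg(\bigcup_{i\in I}B(X_i,\rho)\bigg)\geq\frac{|I|}{n}\quad\text{for all }I\subseteq[n].
\end{equation}
The left side is right-continuous in $\rho$, so \eqref{eq:Hall} is equivalent to $\Rd\leq\rho$. We shall also use two known inequalities.

\begin{theorem}[Harris--FKG inequality {\cite[Theorem~20.4]{LP}}]\label{thm:FKG}
Let $\Pi$ be a Poisson process with $\sigma$-finite intensity. Let $\varphi$ and $\psi$ be bounded measurable functions of a point configuration, neither of which increases when a point is added. Then $\EB[\varphi(\Pi)\psi(\Pi)]\geq\EB\varphi(\Pi)\,\EB\psi(\Pi)$.
\end{theorem}

\begin{theorem}[Feige's inequality {\cite[Theorem~1]{Feige}}]\label{thm:Feige}
If $V_1,\dots,V_k$ are independent and nonnegative, each with mean $1$, then $\PB(V_1+\dots+V_k<k+1)\geq1/13$.
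\end{theorem}

We begin by testing \eqref{eq:AC} on piecewise affine functions of the distance to a set. These are the test functions familiar from the comparison of the Prokhorov and bounded-Lipschitz metrics \cite[Chapter~11]{Dudley}.

\begin{lemma}\label{lem:ramp}
Suppose that $\AC(a,r)$ holds, and let $A$ be nonempty and closed.
\begin{enumerate}
\item[{\rm (i)}] For every $\rho>2r$,
\begin{equation}\label{eq:ramp}
\int_r^{\rho-r}\big[\emp(A^t)-\mu(A^t)\big]\,dt\leq a\,\emp(A^\rho\setminus A).
\end{equation}
\item[{\rm (ii)}] Let $s\geq1$ and $\rho=sa+2r$, and define
\begin{equation}\label{eq:g}
g:=\one_{A^\rho}-\frac1{sa}\int_r^{\rho-r}\one_{A^t}\,dt,
\end{equation}
so that $0\leq g\leq\one_{A^\rho\setminus A}$. Then
\begin{equation}\label{eq:crowd}
\emp(A)-\mu(A^\rho)\leq s^{-1}\emp(g)-\mu(g).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f:=\int_r^{\rho-r}\one_{A^t}\,dt=\min\{\rho-2r,(\rho-r-d(\cdot,A))_+\}$ is bounded and $1$-Lipschitz. It is constant on $B(x,r)$ if $x\in A$, and it vanishes on $B(x,r)$ if $x\notin A^\rho$. Substituting it in \eqref{eq:AC} gives (i).

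For (ii), write $S:=A^\rho\setminus A$. After division by $sa$, inequality \eqref{eq:ramp} becomes
\[
\emp(A)+\emp(S)-\emp(g)-\mu(A^\rho)+\mu(g)\leq s^{-1}\emp(S).
\]
Since $(1-s^{-1})\emp(S)\geq(1-s^{-1})\emp(g)$, this implies \eqref{eq:crowd}.
\end{proof}

Next we reduce to countably many possible witnesses. Fix a countable dense subset of $\XF$. Let $A_1,A_2,\dots$ list the nonempty finite unions of closed balls with centres in that subset and positive rational radii.

\begin{lemma}\label{lem:countable}
For every sample and every $\rho>0$, one has $\Rd>\rho$ if and only if $\emp(A_j)>\mu(A_j^\rho)$ for some $j$.
\end{lemma}

\begin{proof}
If $\emp(A_j)>\mu(A_j^\rho)$, then $I=\{i\in[n]:X_i\in A_j\}$ violates \eqref{eq:Hall}. Conversely, suppose that $I$ violates \eqref{eq:Hall}. By right-continuity it still does so at radius $\rho+2\delta$, for some rational $\delta>0$. For each $i\in I$, choose a point of the dense set within distance $\delta$ of $X_i$, and let $A_j$ be the union of the balls of radius $\delta$ about these points. Then $A_j^\rho\subseteq\bigcup_{i\in I}B(X_i,\rho+2\delta)$, whence $\mu(A_j^\rho)<|I|/n\leq\emp(A_j)$.
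\end{proof}

\begin{definition}
Let $A\subseteq\XF$ be closed. A Borel set $E\subseteq\XF^{\NB}$ is \emph{stable outside $A$} if, whenever a term not in $A$ is deleted from a sequence in $E$, the resulting sequence is again in $E$. We identify $E$ with the event $\{X\in E\}$.
\end{definition}

To select a witness, we reveal the sample one point at a time and take the first set to receive too many points.

\begin{lemma}\label{lem:partition}
Fix $n$ and $\rho>0$. The event $\{\Rd>\rho\}$ is a disjoint union of events $E_1,E_2,\dots$ such that, for each $j$, the event $E_j$ is stable outside $A_j$ and $\emp(A_j)>\mu(A_j^\rho)$ on $E_j$.
\end{lemma}

\begin{proof}
For $x\in\XF^{\NB}$, let
\[
\tau_j(x):=\inf\big\{m\in\NB:\#\{i\leq m:x_i\in A_j\}>n\mu(A_j^\rho)\big\},
\]
and put
\[
E_j:=\{\tau_j\leq n,\ \ \tau_l>\tau_j\text{ for all }l<j,\ \ \tau_l\geq\tau_j\text{ for all }l>j\}.
\]
These Borel sets partition $\{\min_j\tau_j\leq n\}$, which equals $\{\Rd>\rho\}$ by Lemma~\ref{lem:countable}. The condition $\tau_j\leq n$ says exactly that $\emp(A_j)>\mu(A_j^\rho)$.

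To check stability, let $x\in E_j$ and $m=\tau_j(x)$, and let $x'$ result from deleting a term not in $A_j$. The term $x_m$ lies in $A_j$, so it survives, at some position $m'\leq m$. Moreover $\tau_j(x')=m'$. The first $m'$ terms of $x'$ form a subsequence of the first $m$ terms of $x$, so $\tau_l(x)>m$ implies $\tau_l(x')>m'$. Likewise, the first $m'-1$ terms of $x'$ form a subsequence of the first $m-1$ terms of $x$, so $\tau_l(x)\geq m$ implies $\tau_l(x')\geq m'$. Hence $x'\in E_j$.
\end{proof}

The following proposition controls overcrowding, however small the probability of the conditioning event may be. Its first part is a leave-one-out argument of a standard kind; compare the sampling lemma of G\"artner and Welzl \cite{GW}. Its second part is needed only for the endpoint $s=1$.

\begin{proposition}\label{prop:nocrowd}
There is an absolute constant $c_0>0$ with the following property. Let $E$ be stable outside $A$, with $\PB(E)>0$, and let $g\geq0$ be a bounded Borel function vanishing on $A$. Then, for every $n$:
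\begin{enumerate}
\item[{\rm (i)}] $\EB[\emp(g)\mid E]\leq\mu(g)$;
\item[{\rm (ii)}] if $\mu(g>0)\leq1/2$, then $\PB\big(\emp(g)\leq\mu(g)\mid E\big)\geq c_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $X^{(i)}$ be the sequence $X$ with its $i$th term deleted. It has the same law as $X$ and is independent of $X_i$. By stability, $g(X_i)\one_E(X)\leq g(X_i)\one_E(X^{(i)})$. Taking expectations gives $\EB[g(X_i);E]\leq\mu(g)\PB(E)$, and we average over $i\in[n]$.

(ii) Let $S:=\{g>0\}$ and $q:=\mu(S)$. We may assume that $q>0$. Let $T_1<T_2<\cdots$ be the arrival times of a unit-rate Poisson process independent of $X$. The pairs $(X_i,T_i)$ form a Poisson process $\Pi$ on $\XF\times(0,\infty)$ with intensity $\mu(dx)\,dt$. For $t>0$, put
\[
Y_t:=\sum_{i:\,T_i\leq t}g(X_i),\qquad G_t:=\{Y_t\leq n\mu(g)\}.
\]
Regard $\one_E$ as a function of $\Pi$ by reading the points in order of time. Give it the value $0$ on configurations whose times do not form a strictly increasing sequence tending to infinity. By stability, this function does not increase when a point of $S\times(0,\infty)$ is added. The same is true of $\one_{G_t}$, which depends only on the points in $S\times(0,\infty)$.

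Condition on the points of $\Pi$ outside $S\times(0,\infty)$, apply Theorem~\ref{thm:FKG} to those inside, and take expectations. This gives $\PB(G_t\mid E)\geq\PB(G_t)$. On $G_t\cap\{T_n\leq t\}$ we have $n\emp(g)\leq Y_t\leq n\mu(g)$. Since $T_n$ is independent of $E$, it follows that
\begin{equation}\label{eq:depoisson}
\PB\big(\emp(g)\leq\mu(g)\mid E\big)\geq\PB(G_t)-\PB(T_n>t)\quad\text{for all }t>0.
\end{equation}

It remains to choose $t$. Fix an absolute constant $H$ so large that
\[
c_0:=\tfrac1{26}\exp\big(-\tfrac12H-\sqrt{26H}\big)-e^{-H}>0.
\]
Let $\theta>0$ solve $n(e^\theta-1-\theta)=H$, and take $t:=ne^\theta$. Note that $n\theta^2\leq2H$. The Chernoff bound for a Poisson variable with mean $t$ gives
\begin{equation}\label{eq:late}
\PB(T_n>t)\leq\exp\big(\theta n+t(e^{-\theta}-1)\big)=e^{-H}.
\end{equation}

For each $k$, the variable $Y_n$ is a sum of $k$ i.i.d.\ nonnegative increments, each with mean $n\mu(g)/k$. Theorem~\ref{thm:Feige} therefore gives $\PB(Y_n<(1+1/k)n\mu(g))\geq1/13$. Letting $k\to\infty$, we obtain $\PB(G_n)\geq1/13$.

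Finally we pass from time $n$ to time $t$ by a change of measure. Let $M$ be the number of points of $\Pi$ in $S\times(0,n]$. The variables $Y_n$ and $Y_t$ are compound Poisson sums with the same law of summands. The numbers of summands have means $nq$ and $tq$ respectively, and the likelihood ratio of the second Poisson law to the first, at the integer $m$, is
\[
e^{-(t-n)q+\theta m}=e^{-qH+\theta(m-nq)}.
\]
The variance of $\theta M$ is $nq\theta^2\leq H$. By Chebyshev's inequality, $\theta(M-nq)\geq-\sqrt{26H}$ except with probability at most $1/26$. Using $q\leq1/2$ once more, we find
\[
\PB(G_t)=\EB\big[e^{-qH+\theta(M-nq)};G_n\big]\geq\big(\tfrac1{13}-\tfrac1{26}\big)\exp\big(-\tfrac12H-\sqrt{26H}\big).
\]
Together with \eqref{eq:depoisson} and \eqref{eq:late}, this proves (ii).
\end{proof}

We can now prove the converse theorem, with $C_0:=1/c_0$.

\begin{theorem}[Converse theorem for average-case bounds]\label{thm:main}
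For an i.i.d.\ sample of size $n$ from a metric Polish probability space, and for all $a,r>0$ and $s>1$,
\begin{align}
\PB(\Rd>a+2r)&\leq C_0\,\PB\big(\AC(a,r)\text{ fails}\big),\label{eq:main1}\\
\PB(\Rd>sa+2r)&\leq\frac{s}{s-1}\,\PB\big(\AC(a,r)\text{ fails}\big).\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
Let $s\geq1$ and $\rho:=sa+2r$, and take the events $E_j$ of Lemma~\ref{lem:partition}. Fix $j$ with $\PB(E_j)>0$, write $A=A_j$, and define $g$ by \eqref{eq:g}. On $E_j$ the left side of \eqref{eq:crowd} is strictly positive. Hence $\AC(a,r)$ fails on the event
\[
E_j':=E_j\cap\{\emp(g)\leq s\mu(g)\}.
\]
If $s>1$, then Proposition~\ref{prop:nocrowd}(i) and Markov's inequality give $\PB(E_j')\geq(1-1/s)\PB(E_j)$. (When $\mu(g)=0$ this is immediate.) The events $E_j'$ are disjoint, so summing over $j$ proves \eqref{eq:main2}.

Now let $s=1$. Let $m\geq0$ be the least number with $\mu(g>m)\leq1/2$, and write $g=(g\wedge m)+(g-m)_+$. We claim that
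\begin{equation}\label{eq:median}
\emp(g\wedge m)\leq\mu(g\wedge m)\quad\text{on }E_j.
\end{equation}
This is trivial if $m=0$. If $m>0$, then $\mu(g\geq m)\geq1/2$, so $\mu(g\wedge m)\geq m/2$ and $\mu(A^\rho)\geq1/2$. On $E_j$ we therefore have $\emp(A)>1/2$. Since $g$ vanishes on $A$, this gives $\emp(g\wedge m)\leq m/2$, proving \eqref{eq:median}.

Proposition~\ref{prop:nocrowd}(ii) applies to $(g-m)_+$. Combined with \eqref{eq:median}, it yields $\PB(E_j')\geq c_0\PB(E_j)$. Summing over $j$ proves \eqref{eq:main1}.
\end{proof}

\section{Applications}\label{sec:applications}

We give two applications of Section~\ref{sec:converse}. The first (Section~\ref{sec:necessity}) is the conjecture of Fill and MacDonald. The second (Section~\ref{sec:individual}) compares the values of the two radii on one and the same sample.

\subsection{Necessity of asymptotic disintegrability}\label{sec:necessity}

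We recall the terminology of \cite[Definitions~3.2, 3.4 and~3.7]{FM}.

\begin{definition}
The space $(\XF,d,\mu)$ is \emph{$(n,\epsilon,r)$-disintegrable} if $\PB(\Rd>r)\leq\epsilon$. It is \emph{$(n,\epsilon,r)$-average-case approximable} if, on some event of probability at least $1-\epsilon$, the inequality in \eqref{eq:AC} holds with $a=r$ for all Lipschitz $f$. Given sequences $\epsilon(n)$ and $r(n)$ tending to zero, the space has either property \emph{asymptotically with rate $(\epsilon,r)$} if it has that property with parameters $(n,\epsilon(n),r(n))$ for all large $n$.
\end{definition}

\begin{corollary}\label{cor:conjecture}
An $(n,\epsilon,r)$-average-case approximable space is both $(n,C_0\epsilon,3r)$-disintegrable and $(n,2\epsilon,4r)$-disintegrable. In particular, a metric Polish probability space is asymptotically average-case approximable if and only if it is asymptotically disintegrable.
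\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $a=r$, taking $s=2$ in \eqref{eq:main2}. This proves the first assertion, and with it the ``only if'' part of the second. The ``if'' part is \cite[Proposition~3.8]{FM}.
\end{proof}

\subsection{Bounds for individual samples}\label{sec:individual}

If $\Rd$ is much larger than $\Ra$, then the number of sample points near a witness must grow exponentially with the distance from it. The next lemma makes this precise, and involves no randomness.

\begin{lemma}\label{lem:growth}
Suppose that $\AC(r,r)$ holds, that $K\geq6$, and that a nonempty closed set $A$ satisfies $\emp(A)>\mu(A^{Kr})$. Put $S:=A^{Kr}\setminus A^{3r}$. Then $n\geq e^{\Omega(K-6)}$, and
\[
n\emp(S)\geq\big(e^{\Omega(K-6)}-1\big)\max\{1,n\mu(S)\}.
\]
\end{lemma}

\begin{proof}
Rescale the metric so that $r=1$. Let $N(t):=n\emp(A^t\setminus A)$, a nondecreasing integer-valued function. By hypothesis,
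\begin{equation}\label{eq:flux}
n\big[\emp(A^t)-\mu(A^t)\big]>N(t)+n\mu(A^K\setminus A^t),\qquad0\leq t\leq K.
\end{equation}
Inserting this in \eqref{eq:ramp} with $\rho=3$ gives $N(3)>n\mu(S)$. Since $N(3)$ is an integer,
\begin{equation}\label{eq:seed}
N(3)\geq\max\{1,n\mu(S)\}.
\end{equation}
Put $G(t):=\int_1^tN(v)\,dv$. Inserting \eqref{eq:flux} in \eqref{eq:ramp} with $\rho=t$ gives
\begin{equation}\label{eq:delay}
N(t)\geq G(t-1),\qquad2<t\leq K.
\end{equation}

We claim that $G(t)\geq N(3)e^{\Omega(t-5)}$ for $4\leq t\leq K$. On $[4,5]$ this holds because $G(t)\geq N(3)$. If $5\leq t\leq K$ and the claim holds on $[4,t-1]$, then \eqref{eq:delay} and the identity $e^{-\Omega}=\Omega$ give
\[
G(t)\geq G(5)+\int_5^tG(v-1)\,dv\geq N(3)\Big(1+\int_5^te^{\Omega(v-6)}\,dv\Big)=N(3)e^{\Omega(t-5)}.
\]
The claim follows by induction over intervals of unit length. Hence
\[
n\geq N(K)\geq G(K-1)\geq N(3)e^{\Omega(K-6)}.
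\]
As $n\emp(S)=N(K)-N(3)$, both assertions now follow from \eqref{eq:seed}.
\end{proof}

\begin{proposition}\label{prop:worst}
Every sample of size $n$ satisfies $\Rd\leq(\Omega^{-1}\ln n+6)\Ra$.
\end{proposition}

\begin{proof}
We may assume that $\Ra<\infty$. Let $r>\Ra$ and $K>\Omega^{-1}\ln n+6$. If $\Rd>Kr$, then Lemmas~\ref{lem:countable} and~\ref{lem:growth} give $n\geq e^{\Omega(K-6)}>n$. So $\Rd\leq Kr$, and we take the infimum over $r$ and $K$.
\end{proof}

For i.i.d.\ samples, the ratio of the radii has a doubly exponential tail, uniformly in the space and in $n$.

\begin{proposition}\label{prop:tail}
Let $K\geq7$ and $m:=\lfloor e^{\Omega(K-7)}\rfloor-1$. For an i.i.d.\ sample of any size $n$,
\[
\PB(\Rd>K\Ra)\leq\frac1{m!}.
\]
\end{proposition}

\begin{proof}
We may assume that $m\geq1$. The relevant radius is now random, so we select it together with the witness. Let $\Gamma:=\{(1+1/K)^l:l\in\ZB\}$. Given a sequence $x$ of length at most $n$, call a pair $(j,\rho)\in\NB\times\Gamma$ \emph{overloaded} if more than $n\mu(A_j^\rho)$ terms of $x$ lie in $A_j$. If there is a largest $\rho$ occurring in an overloaded pair, select it and the least corresponding $j$, and put
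\[
S(x):=A_j^\rho\setminus A_j^{3\rho/(K-1)}.
\]
Otherwise put $S(x):=\varnothing$. Let $\lambda(x):=\max\{1,n\mu(S(x))\}$. Deleting terms that lie in $S(x)$ creates no new overloaded pair and leaves the selected pair overloaded. It therefore changes neither $S$ nor $\lambda$.

Write $X_{[n]}:=(X_1,\dots,X_n)$ and $M:=n\emp(S(X_{[n]}))$, and define the nonnegative random variable
\[
U:=\frac{M(M-1)\cdots(M-m+1)}{\lambda(X_{[n]})^m}.
\]
If $m>n$ then $U=0$. Otherwise let $X':=(X_{m+1},\dots,X_n)$. Exchangeability, the deletion property and independence give, in turn,
\begin{align*}
\EB U&\leq n^m\,\EB\big[\lambda(X_{[n]})^{-m};\,X_1,\dots,X_m\in S(X_{[n]})\big]\\
&\leq n^m\,\EB\big[\lambda(X')^{-m};\,X_1,\dots,X_m\in S(X')\big]
=\EB\bigg[\Big(\frac{n\mu(S(X'))}{\lambda(X')}\Big)^m\bigg]\leq1.
\end{align*}

Suppose that $\Rd>K\Ra$. Then $0<\Rd<\infty$, by Proposition~\ref{prop:worst}. By Lemma~\ref{lem:countable}, a pair $(j,\rho)$ is selected for $X_{[n]}$, and $\rho\geq\Rd/(1+1/K)$. Consequently
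\[
r:=\frac{\rho}{K-1}\geq\frac{K\Rd}{K^2-1}>\Ra.
\]
Lemma~\ref{lem:growth}, with $K-1$ in place of $K$, now gives $M\geq m\lambda$, where $\lambda=\lambda(X_{[n]})\geq1$. Thus $M-i\geq(m-i)\lambda$ for $0\leq i<m$, and so $U\geq m!$. Markov's inequality completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

In this section we construct measures on intervals which show that the preceding bounds are sharp. Given a probability measure $\mu$ on an interval $[0,L]$ and a sample, write
\[
F(y):=\mu([0,y]),\qquad\Delta(y):=\emp([0,y])-F(y).
\]
Integration by parts shows that every Lipschitz $f$ satisfies
\begin{equation}\label{eq:parts}
|\mu(f)-\emp(f)|\leq\int_0^L|f'(y)|\,|\Delta(y)|\,dy.
\end{equation}

\subsection{An oscillating density on the unit interval}\label{sec:oscillating}

A zero of the density is a bottleneck, across which any excess of sample points on one side must be transported. We shall see that a zero of order $\beta$ is extremal for Theorem~\ref{thm:main} when $r/a=\beta/2$. With just one zero, the excess would fluctuate on the scale of its own size. We therefore use a geometric sequence of zeros, scaled so that the bottlenecks are equally severe; the worst of them then has a concentrated effect.

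Fix $\beta>0$, put $b:=\beta+1$, and let $\mu$ be the probability measure on $[0,1]$ with density
\begin{equation}\label{eq:density}
p(x):=c_\beta\,x^{2\beta+1}\,|\cos(\ln x)|^\beta,
\end{equation}
where $c_\beta$ is the normalising constant.

\begin{theorem}\label{thm:three}
There is a constant $\kappa_\beta>0$ with the following property. Put
\[
\rho_n:=\kappa_\beta\Big(\frac{\ln\ln n}{n}\Big)^{1/(2b)},\qquad a_n:=\frac{\rho_n}{b},\qquad r_n:=\frac{\beta\rho_n}{2b},
\]
so that $a_n+2r_n=\rho_n$. For i.i.d.\ samples from \eqref{eq:density} and each $\eta\in(0,1)$, the following hold with probability tending to $1$:
\begin{enumerate}
\item[{\rm (i)}] $\AC\big((1+\eta)a_n,(1+\eta)r_n\big)$ holds;
\item[{\rm (ii)}] $\Rd>(1-\eta)\rho_n$, and $\AC\big((1-\eta)a_n,(1-\eta)r_n\big)$ fails.
\end{enumerate}
Consequently $\Rd/\rho_n\to1$ in probability. If $\beta=2$, then also $\Ra/\rho_n\to1/3$ in probability.
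\end{theorem}

The case $\beta=2$ gives Theorem~\ref{thm:intro3}(i). For Theorem~\ref{thm:intro3}(ii), take $\beta=2r/a$ and choose $\eta$ with $\theta(1+\eta)<1-\eta$.

We first collect some elementary facts about the density. Let $w:=\sqrt F$, and let $Z$ be the set of zeros $z_j:=e^{-\pi(j-1/2)}$, $j\in\NB$, of $p$ in $(0,1]$.

\begin{lemma}\label{lem:density}
There are positive constants $\gamma,c_1,c_2$, depending only on $\beta$, such that:
\begin{enumerate}
\item[{\rm (i)}] $w(x)/x^b$ is bounded away from $0$ and $\infty$ on $(0,1]$ and is constant on $Z$, and $w(y)/w(x)\to1$ uniformly as $y/x\to1$;
\item[{\rm (ii)}] $p(x)\geq c_1w(x)\,d(x,Z)^\beta$ on $(0,1]$, and $p(x)=(\gamma+o(1))\,w(x)\,d(x,Z)^\beta$ uniformly as $d(x,Z)/x\to0$;
\item[{\rm (iii)}] $\mu((x-h,x])\geq c_2x^bh^b$ whenever $0<h\leq x\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A change of variable gives $F(e^{-\pi}x)=e^{-2\pi b}F(x)$. Since $F$ is continuous and positive on $(0,1]$, the first two assertions of (i) follow. They imply that $(\ln F)'=p/F=O(1/x)$, which gives the third.

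Given $x\in(0,1]$, choose $z\in Z$ with $|\ln(x/z)|\leq\pi/2$. Then $|\cos(\ln x)|=|\sin(\ln(x/z))|$. This is at least a constant multiple of $|x-z|/x$, and is asymptotic to $|x-z|/z$ as $x/z\to1$. Together with (i), this proves (ii), with $\gamma=c_\beta z_1^b/w(z_1)$.

The interval $[x-h/2,x]$ lies in $[x/2,x]$ and so contains at most one point of $Z$. It therefore contains an open interval of length $h/4$ that is disjoint from $Z$. On the middle third of that interval the distance to $Z$ is at least $h/12$. Integrating the lower bound in (ii) over this middle third proves (iii).
\end{proof}

Put $\Phi_n:=\sqrt{2(\ln\ln n)/n}$. We define $\kappa_\beta$ by requiring that
\begin{equation}\label{eq:calibrate}
\Phi_n=\gamma\int_{-\rho_n/2}^{\rho_n/2}|t|^\beta\,dt=\gamma a_n(\rho_n/2)^\beta.
\end{equation}
The gain over disintegration comes from the next, deterministic, estimate. Near a zero of $p$, the derivative of $f$ can be charged to balls whose centres lie farther from the zero, where the density is larger.

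\begin{lemma}\label{lem:charge}
For each $\delta>0$ there is $M\geq10$ such that, for all large $n$ and every Lipschitz $f$,
\[
\Phi_n\int_{M\rho_n}^1|f'(y)|\,w(y)\,dy\leq(1+\delta)^2a_n\int\lip{B(x,r_n)}\,\mu(dx).
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_n$ and $\ell:=b^{1/\beta}\rho/2$. Since $1<b^{1/\beta}\leq e$, we have $\rho/2<\ell<2\rho$. For $M\geq10$ and $n$ large, the intervals $[z-\ell,z+\ell]$ with $z\in Z$ and $z\geq M\rho/2$ are disjoint and lie in $(0,1)$. On each of them, $z$ is the nearest point of $Z$. Define $T$ on these intervals by
\[
T(z+t):=z+\frac tb\Big(\frac{2|t|}{\rho}\Big)^\beta,\qquad|t|\leq\ell,
\]
and let $T$ be the identity on the rest of $[0,1]$. The points $z\pm\ell$ are fixed, so $T$ is an increasing, piecewise $C^1$ homeomorphism of $[0,1]$, and $T'(z+t)=(2|t|/\rho)^\beta$. The displacement is greatest where $T'=1$, namely at $|t|=\rho/2$. Hence
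\begin{equation}\label{eq:move}
|T(x)-x|\leq\frac\rho2\Big(1-\frac1b\Big)=r_n\quad\text{for all }x.
\end{equation}

Consider $x\geq(M-1)\rho$, and put $u(x):=\min\{d(x,Z),\ell\}$. If $x$ lies in none of the intervals above, then $u(x)=\ell$ and $T'(x)=1$. So, apart from finitely many $x$,
\[
T'(x)\leq\big(2u(x)/\rho\big)^\beta.
\]
We claim that, if $M$ is large enough in terms of $\beta$ and $\delta$, then also
\[
w(T(x))\leq(1+\delta)w(x)\qquad\text{and}\qquad\gamma\,w(x)\,u(x)^\beta\leq(1+\delta)p(x).
\]
The first inequality follows from Lemma~\ref{lem:density}(i), since $|T(x)/x-1|\leq1/(M-1)$. By Lemma~\ref{lem:density}(ii), there is $\zeta=\zeta(\beta,\delta)>0$ such that the second holds whenever $d(x,Z)\leq\zeta x$. If instead $d(x,Z)>\zeta x$, then $p(x)/w(x)\geq c_1(\zeta(M-1)\rho)^\beta$, which exceeds $\gamma\ell^\beta$ for large $M$. This proves the claim.

Combining these inequalities with \eqref{eq:calibrate} gives
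\begin{equation}\label{eq:pointwise}
\Phi_n\,w(T(x))\,T'(x)\leq(1+\delta)^2a_n\,p(x)\quad\text{for almost every }x\geq(M-1)\rho.
\end{equation}
By \eqref{eq:move}, we have $|f'(y)|\leq\lip{B(T^{-1}(y),r_n)}$ wherever $f'(y)$ exists, and $T^{-1}(M\rho)\geq(M-1)\rho$. The lemma follows on substituting $y=T(x)$ and using \eqref{eq:pointwise}.
\end{proof}

We need three classical limit theorems. In the first two, $F$ may be any continuous distribution function.
\begin{enumerate}
\item[(a)] By theorems of Eicker \cite{Eicker} and Jaeschke \cite{Jaeschke}, $\Phi_n^{-1}\sup_{0<F<1}|\Delta|/\sqrt{F(1-F)}\to1$ in probability.
\item[(b)] By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, the sample can be coupled with a Brownian bridge $\mathbb{B}_n$ so that $\sup|\sqrt n\,\Delta-\mathbb{B}_n\circ F|=O_{\PB}(n^{-1/2}\ln n)$.
\item[(c)] By Berman's theorem \cite{Berman}, the maximum of $N$ consecutive terms of a stationary standard Gaussian sequence with exponentially decaying correlations is $(1+o_{\PB}(1))\sqrt{2\ln N}$.
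\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(i) Fix $\delta>0$ with $(1+\delta)^3<1+\eta$, and take $M$ from Lemma~\ref{lem:charge}. Put $\xi_n:=(\ln\ln n)^{-1/3}$. Partition $(0,1]$ into cells $Q_i:=((i-1)h,ih]$, where $h:=1/\lceil1/(\delta r_n)\rceil$. Thus $h\leq\delta r_n$ and $h\sim\delta r_n$. By Lemma~\ref{lem:density}(iii) and \eqref{eq:calibrate}, there is $c_3=c_3(\beta,\delta)>0$ such that, for large $n$,
\begin{equation}\label{eq:cells}
\mu(Q_i)\geq c_3\,i\,\Phi_n^2\quad\text{for all }i.
\end{equation}
We claim that, with probability tending to $1$,
\begin{align}
|\Delta|&\leq(1+\delta)\Phi_nw&&\text{on }[0,1],\label{eq:good1}\\
|\Delta|&\leq\xi_n\Phi_n^2&&\text{on }[0,M\rho_n],\label{eq:good2}\\
\emp(Q_i)&\geq(1-\xi_n)\mu(Q_i)&&\text{for all }i.\label{eq:good3}
\end{align}
The first bound follows from (a). For the second, recall that $\Delta(y)/(1-F(y))$ is a martingale in $y\in[0,1)$, with variance $F(y)/[n(1-F(y))]$. Since $F(M\rho_n)=O(\Phi_n^2)$, Doob's inequality shows that \eqref{eq:good2} fails with probability $O(1/(n\xi_n^2\Phi_n^2))=o(1)$. By the Chernoff bound and \eqref{eq:cells}, the probability that \eqref{eq:good3} fails is at most
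\[
\sum_i\exp\big(-\tfrac12\xi_n^2n\mu(Q_i)\big)\leq\sum_{i\geq1}\exp\big(-c_3\,i\,(\ln\ln n)^{1/3}\big)=o(1).
\]

Assume \eqref{eq:good1}--\eqref{eq:good3}. Let $f$ be Lipschitz, and put $\Lambda:=\int\lip{B(x,r_n)}\,\mu(dx)$. Because $h\leq r_n$, we have $Q_i\subseteq B(x,r_n)$ for all $x\in Q_i$, and so $\sum_i\mu(Q_i)\lip{Q_i}\leq\Lambda$. Hence \eqref{eq:cells} and \eqref{eq:good2} give
\[
\int_0^{M\rho_n}|f'|\,|\Delta|\,dy\leq\xi_n\Phi_n^2\,h\sum_i\lip{Q_i}\leq c_3^{-1}\xi_nh\,\Lambda=o(a_n)\,\Lambda.
\]
On the rest of the interval, \eqref{eq:good1} and Lemma~\ref{lem:charge} give
\[
\int_{M\rho_n}^1|f'|\,|\Delta|\,dy\leq(1+\delta)^3a_n\Lambda.
\]
Finally, if $x$ and $X_k$ lie in the same cell, then $B(x,r_n)\subseteq B(X_k,(1+\delta)r_n)$. By \eqref{eq:good3}, therefore,
\[
\Lambda\leq\frac1{1-\xi_n}\cdot\frac1n\sum_{k=1}^n\lip{B(X_k,(1+\delta)r_n)}.
\]
All of these estimates are uniform in $f$. Together with \eqref{eq:parts}, they prove (i).

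(ii) Now let $\delta:=\eta/4$, and let $Z_n:=\{z\in Z:n^{-1/2}\leq F(z)\leq n^{-1/4}\}$. This set consists of $\Theta(\ln n)$ consecutive zeros, and $\rho_n/z\to0$ uniformly over $z\in Z_n$. In (b), write $\mathbb{B}_n(t)=\mathbb{W}(t)-t\mathbb{W}(1)$, with $\mathbb{W}$ a Brownian motion. Since $n^{-1/4}\leq w\leq n^{-1/8}$ on $Z_n$,
\[
\max_{z\in Z_n}\bigg|\frac{\sqrt n\,\Delta(z)}{w(z)}-\frac{\mathbb{W}(F(z))}{w(z)}\bigg|\to0\quad\text{in probability}.
\]
The variables $\mathbb{W}(F(z_j))/w(z_j)$ form a stationary standard Gaussian sequence with correlations $e^{-\pi b|i-j|}$. By (c), with probability tending to $1$,
\begin{equation}\label{eq:excess}
\Delta(z)\geq(1-\delta)\Phi_nw(z)\quad\text{for some }z\in Z_n.
\end{equation}

Let $(a,r,\rho):=(1-\eta)(a_n,r_n,\rho_n)$. For $z\in Z_n$, put $A_z:=[0,z-\rho/2]$, so that
\[
S_z:=A_z^\rho\setminus A_z=(z-\rho/2,z+\rho/2].
\]
Let $g_z$ be the function \eqref{eq:g} for the set $A_z$, with $s=1$. By Lemma~\ref{lem:density} and \eqref{eq:calibrate}, uniformly over $z\in Z_n$ and for large $n$,
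\[
\mu(S_z)=(1+o(1))(1-\eta)^b\,\Phi_nw(z)\leq(1-\eta)\Phi_nw(z).
\]
Each of $\Delta(z)-\Delta(z-\rho/2)$ and $\emp(g_z)-\mu(g_z)$ has mean zero and variance at most $\mu(S_z)/n$. By Chebyshev's inequality, each exceeds $\delta\Phi_nw(z)$ in absolute value with probability at most $1/(\delta^2n\Phi_nw(z))=O(n^{-1/4})$. So, with probability tending to $1$, neither does so for any $z\in Z_n$. For $z$ as in \eqref{eq:excess}, we then have
\[
\emp(A_z)-\mu(A_z^\rho)=\Delta(z-\rho/2)-\mu(S_z)\geq2\delta\,\Phi_nw(z)>|\emp(g_z)-\mu(g_z)|.
\]
The sample points in $A_z$ thus violate \eqref{eq:Hall}, so $\Rd>\rho$. Moreover \eqref{eq:crowd} is violated, so $\AC(a,r)$ fails. This proves (ii).

By (i) and Theorem~\ref{thm:main}, we have $\PB(\Rd>(1+\eta)\rho_n)\to0$. With (ii), this shows that $\Rd/\rho_n\to1$ in probability. When $\beta=2$ we have $a_n=r_n=\rho_n/3$, and the last assertion follows from (i) and (ii).
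\end{proof}

\subsection{An exponentially crowded sample}\label{sec:crowded}

Our second example is a sample whose counting function grows at exactly the rate found in Lemma~\ref{lem:growth}.

\begin{theorem}\label{thm:crowded}
Let $n\geq2$ and $L:=\Omega^{-1}\ln n-1$. For $i\in[n]$, put $t_i:=\Omega^{-1}\ln i$ and $x_i:=\min\{t_i,L\}$. On $\XF=[0,L]$, consider the fully supported probability measure
\[
\mu:=\Big(1-\frac1{2n}\Big)\delta_L+\frac1{4n^2}\sum_{i=1}^n\delta_{x_i}+\frac1{4n}\,\mathrm{Unif}[0,L].
\]
The sample $(x_1,\dots,x_n)$ has $\Rd=L$ and $\Ra\leq1$. An i.i.d.\ sample from $\mu$ takes this value with probability at least $(2n)^{-2n}$.
\end{theorem}

\begin{proof}
Note that $1<\Omega^{-1}\ln2<2$; in particular $L>0$. We have $x_1=0$, and $\mu(B(0,\rho))\leq1/(2n)$ for $\rho<L$. Hence \eqref{eq:Hall} fails for every $\rho<L$. As $L$ is the diameter of $\XF$, it follows that $\Rd=L$.

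For $0\leq y<L$ we have $n\emp([0,y])=\lfloor e^{\Omega y}\rfloor\geq1$ and $nF(y)\leq1/2$. Thus $n|\Delta(y)|\leq e^{\Omega y}$. The intervals
\[
J_i:=[t_i-1,t_{i+1}-1]\cap[0,L],\qquad1\leq i<n,
\]
cover $[0,L]$. Since $t_{i+1}-t_i<2$, each $y\in J_i$ satisfies $|y-x_i|\leq|y-t_i|\leq1$. Furthermore,
\[
\int_{J_i}e^{\Omega y}\,dy\leq\frac{e^{-\Omega}}{\Omega}\big(e^{\Omega t_{i+1}}-e^{\Omega t_i}\big)=1.
\]
By \eqref{eq:parts}, every Lipschitz $f$ therefore satisfies
\[
|\mu(f)-\emp(f)|\leq\frac1n\sum_{i=1}^{n-1}\int_{J_i}|f'(y)|\,e^{\Omega y}\,dy\leq\frac1n\sum_{i=1}^{n}\lip{B(x_i,1)}.
\]
So $\Ra\leq1$. The last assertion holds because $\mu(\{x_i\})\geq(2n)^{-2}$ for each $i$.
\end{proof}

\begin{corollary}\label{cor:tail}
Let $P(K)$ be the supremum of $\PB(\Rd>K\Ra)$ over all metric Polish probability spaces and i.i.d.\ samples of all sizes. There are absolute constants $0<c<C<\infty$ such that, for all large $K$,
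\[
\exp(-CKe^{\Omega K})\leq P(K)\leq\exp(-cKe^{\Omega K}).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:tail} and Stirling's formula. For the lower bound, apply Theorem~\ref{thm:crowded} with $n=\lfloor e^{\Omega(K+1)}\rfloor+1$. Then $L>K$, so $P(K)\geq(2n)^{-2n}$.
\end{proof}

\section{Comparison with existing results}\label{sec:comparison}

The size of $\Rd=W_\infty(\mu,\emp)$ has been studied extensively on Euclidean domains. For uniform measure on $[0,1]^D$, its order is $(\ln n)^{3/4}n^{-1/2}$ when $D=2$, by Leighton and Shor \cite{LS}, and $((\ln n)/n)^{1/D}$ when $D\geq3$, by Shor and Yukich \cite{SY}. Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} extended the upper bounds to densities bounded away from $0$ and $\infty$ on bounded connected Lipschitz domains. These results already improve on the disintegration rates for cubes in \cite{FM}, but their lower bounds concern $\Rd$ only. Corollary~\ref{cor:conjecture} transfers any such lower bound to the average-case inequality, however that inequality might be proved. For instance, the radius $O(\sqrt{(\ln n)/n})$ proposed in \cite{FM} for the square is excluded for disintegrability by \cite{LS}, and is therefore excluded for average-case approximability too.

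In one dimension, Liu, Liu and Lu \cite{LLL} treat bounded densities with finitely many zeros of integer order. They obtain an upper bound of order $((\ln n)/n)^{1/(2k+2)}$ for $\Rd$, where $k$ is the largest order of a zero. The power of $n$ in Theorem~\ref{thm:three} has the same origin. What that theorem adds is a comparison of the two radii at the level of leading constants.

Other links between $W_\infty$ and test functions are known on cubes. Steinerberger \cite{Steinerberger} gives a variant of the Kantorovich--Rubinstein inequality with a larger transport distance and a smaller norm of the gradient; this goes in the direction of \eqref{eq:easy}. The closest precedent that we know for the reverse direction is the reduction of minimax matching to a ratio of discrepancy to perimeter in \cite{LS}. It was recently sharpened by Cheng, Otto, Palmieri and Wachtel \cite[Proposition~1]{COPW}. They show that the $W_\infty$ distance between Lebesgue measure on a square and a measure of equal mass with density $\varrho$ is the maximum of that ratio over sets, up to a factor $1+O(\|\varrho-1\|_\infty)$. Their upper bound, like Lemma~\ref{lem:ramp}, integrates over the enlargements of a set. Their result is deterministic and requires $\|\varrho-1\|_\infty$ to be small, which they arrange for empirical measures by coarse-graining. Theorem~\ref{thm:main} assumes neither Euclidean structure nor local closeness of $\emp$ to $\mu$. Lemma~\ref{lem:partition} and Proposition~\ref{prop:nocrowd} take the place of the latter hypothesis.

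\section{Conclusion and open problems}\label{sec:conclusion}

For i.i.d.\ samples on any metric Polish probability space, the average-case bound of \cite{FM} implies disintegrability at three times the radius, at the cost of an absolute factor in the failure probability. A single density on the unit interval shows that no smaller multiple suffices. For arbitrary samples, the correct multiple is $\Omega^{-1}\ln n+O(1)$.

We have not determined the best factor in the failure probability. Our value of $C_0$ is very large, owing to the change of measure in Proposition~\ref{prop:nocrowd}(ii), although \eqref{eq:main2} gives small constants at somewhat larger radii.

\begin{problem}
What is the least constant $C_0$ for which \eqref{eq:main1} holds?
\end{problem}

Our proofs also rely on the fact that deleting a term from an i.i.d.\ sequence leaves a sequence with the same law, independent of the deleted term. Theorem~\ref{thm:crowded} shows that some assumption on the sampling is needed.

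\begin{problem}
For which stationary sequences with marginal law $\mu$ does average-case approximability imply disintegrability at a bounded multiple of the radius?
\end{problem}

\begin{thebibliography}{99}

\bibitem{Berman}
S.~M. Berman.
Limit theorems for the maximum term in stationary sequences.
\emph{Ann. Math. Statist.}, 35:502--516, 1964.

\bibitem{COPW}
X.~Cheng, F.~Otto, M.~Palmieri, and A.~Wachtel.
A geometrically linear approximation of min-max optimal matching.
arXiv:2609.08680, 2026.

\bibitem{Dudley}
R.~M. Dudley.
\emph{Real Analysis and Probability}.
Cambridge University Press, 2002.

\bibitem{Eicker}
F.~Eicker.
The asymptotic distribution of the suprema of the standardized empirical processes.
\emph{Ann. Statist.}, 7:116--138, 1979.

\bibitem{Feige}
U.~Feige.
On sums of independent random variables with unbounded variance and estimating the average degree in a graph.
\emph{SIAM J. Comput.}, 35:964--984, 2006.

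\bibitem{FM}
J.~A. Fill and L.~E. MacDonald.
Disintegration theorem for multifunctions, with applications to empirical Wasserstein distances and average-case statistical bounds.
arXiv:2507.01236, 2025.

\bibitem{GTS}
N.~Garc\'ia Trillos and D.~Slep\v{c}ev.
On the rate of convergence of empirical measures in $\infty$-transportation distance.
\emph{Canad. J. Math.}, 67:1358--1383, 2015.

\bibitem{GW}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete Comput. Geom.}, 25:569--590, 2001.

\bibitem{Jaeschke}
D.~Jaeschke.
The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals.
\emph{Ann. Statist.}, 7:108--115, 1979.

\bibitem{KMT}
J.~Koml\'os, P.~Major, and G.~Tusn\'ady.
An approximation of partial sums of independent RV's, and the sample DF.~I.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 32:111--131, 1975.

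\bibitem{LP}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{LS}
T.~Leighton and P.~Shor.
Tight bounds for minimax grid matching with applications to the average case analysis of algorithms.
\emph{Combinatorica}, 9:161--187, 1989.

\bibitem{LLL}
A.~Liu, J.-G. Liu, and Y.~Lu.
On the rate of convergence of empirical measure in $\infty$-Wasserstein distance for unbounded density function.
arXiv:1807.08365, 2018.

\bibitem{SY}
P.~W. Shor and J.~E. Yukich.
Minimax grid matching and empirical measures.
\emph{Ann. Probab.}, 19:1338--1348, 1991.

\bibitem{Steinerberger}
S.~Steinerberger.
On a Kantorovich--Rubinstein inequality.
arXiv:2010.12946, 2020.

\bibitem{Strassen}
V.~Strassen.
The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.}, 36:423--439, 1965.

\end{thebibliography}

\end{document}
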